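# Activation Compression for All Operators: Unbiased Gradients and the Optimal Bit Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Activations saved for backpropagation take up much of the memory used to train large language models (LLMs). Wei et al. (2026) showed that SGD keeps its convergence rate when an unbiased compressor is applied to linear operators, and that the same procedure gives biased gradients for nonlinear operators. We remove both restrictions. A randomized correction makes the gradient exactly unbiased for every operator with a Lipschitz Jacobian and every compressor. With $D$ compressed operators, an average of $\frac12\log_2(D/\eta)+\log_2\kappa+2$ bits per saved entry keeps the variance bound within a factor $1+\eta$ of the uncompressed one. Here $\kappa$ is a condition number of the network, and the budget is independent of the target accuracy. We then prove that the leading term is optimal, including the constant $\frac12$. Finally, we determine the minimax cost of training from $b$ bits per entry. For fixed $\kappa$, small $\varepsilon$, and enough memory for one sample at the above precision, finding an $\varepsilon$-stationary point takes
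$$\Theta\Big(\frac{L\Delta\sigma^2}{B\varepsilon^4}\max\Big\{1,\frac{\log D}{b}\Big\}\Big)$$
steps. The lower bound covers biased and adaptive compressors and arbitrary optimizers.

## 1. Introduction

Backpropagation keeps the activations of the forward pass until the backward pass uses them. Their size grows with depth, context length and batch size. Checkpointing (Chen et al., 2016) reduces this cost by recomputation. Activation compression instead stores an approximation, such as a low-rank factorization or a quantized tensor.

Wei et al. (2026) analyze the *plug-in* rule, which evaluates the usual backward formula at the reconstruction $\hat X=X+\Delta X$. Their main guarantee (Theorem 3.4 and Corollary 3.5 there) assumes that only linear operators are compressed and that $\mathbb E\Delta X=0$. It bounds the ratio between the stationarity bounds of compressed and standard SGD by
$$1+\mathcal O\Big(\big(\textstyle\sum_l\mathbb E\|\Delta X^l\|_F^2\big)^{1/4}\Big).$$
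Both assumptions matter. Nonlinear activations are about half of the memory that remains in their most compressed configuration. Randomized SVD, their more accurate compressor, is an orthogonal projection and is therefore biased unless it is exact. This raises a basic question: can every operator be compressed without slowing convergence, and how much memory does that require?

We first replace the plug-in rule. Each operator occasionally stores a more precise activation and uses it for an importance-weighted correction. The gradient becomes exactly unbiased. Errors still travel upstream, but those of different operators are orthogonal, and about $\frac12\log_2D$ bits per entry control them.

We then show that this logarithm is necessary. There are networks on which an algorithm with $b<\frac12\log_2D$ bits per entry can do essentially no better than to discard part of its mini-batch and store the rest more precisely.

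Our contributions are:

(i) Variance and convergence guarantees for nonlinear operators and biased compressors, with no error floor (Theorem 3.5, Corollary 3.6).

(ii) A random-precision backward pass whose bit budget is optimal in its leading constant (Theorem 3.8).

(iii) Matching upper and lower bounds on the number of training steps under an activation budget (Theorem 3.9).

## 2. Related Work

**Activation Compression and Its Theory.** ActNN (Chen et al., 2021) treats particular operators case by case and decomposes the gradient variance by layer. Earlier, ZipML (Zhang et al., 2017) removed the bias of quadratic expressions with two independent quantizations. GACT (Liu et al., 2022) covers general operators, but its convergence bound contains a bias term that does not decrease with the number of steps. PRAC (Li et al., 2026) gives an unbiased projection with minimax-optimal reconstruction variance under a spectral condition. Its gradient guarantee, like that of Wei et al., is for linear layers.

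Oktay et al. (2021) and Bakong et al. (2026) study backpropagation with unbiased random Jacobians, and Ahmed and Oyallon (2026) sketch Jacobians at exact checkpoints. The orthogonal decomposition behind our Theorems 3.4 and 3.5 follows Chen et al. (2021) and Bakong et al. Our upper bounds add a way to obtain such Jacobians for a general operator from a few bits per entry.

**Debiasing by Random Truncation.** Our correction is the single-term multilevel estimator (McLeish, 2011; Rhee and Glynn, 2015). Beatson and Adams (2019) use such estimators in optimization. Zukerman et al. (2025) apply them to compressed gradient messages, including bitwise compression. We apply the idea inside each nonlinear backward map.

**Lower Bounds.** Arjevani et al. (2023), building on Carmon et al. (2020), prove the $\varepsilon^{-4}$ lower bound without compression. We borrow their chain of hidden directions, soft projection and smooth gating. Acharya et al. (2021) prove information-theoretic bounds for convex optimization when the finished gradient is compressed. The closest precedent for our logarithm is the $\Theta(k\log k)$ communication cost of testing a modular sum held by $k$ players (Viola, 2015; see also Apon et al., 2013). Lemma A.2 is a continuous, many-instance relative of that result with a sharp constant. We know of no earlier lower bound that relates training time to activation bits and depth.

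## 3. Theoretical Framework for Compressing All Operators

This section defines the corrected backward pass, bounds its error, and shows that its memory cost is optimal. The proofs are in Appendix A.

### 3.1 Compression Mechanism and Definitions

The objective is $f(\theta)=\mathbb E\,\ell(\theta;\zeta)$, with $\nabla f=\mathbb E\nabla\ell$. The loss of a sample $\zeta$ (for an LLM, a sequence) is computed exactly by an acyclic graph of operators. We compress $D$ of them, numbered in topological order. The others have exact backward passes.

For one sample, operator $l$ saves an activation $X^l\in\mathbb R^{n_l}$. It maps its incoming gradient $G_Z^l$ to the input and weight gradients
$$G_X^l=\Psi_l(X^l)G_Z^l,\qquad G_W^l=\Phi_l(X^l)G_Z^l,$$
where $\Psi_l,\Phi_l$ are transposed Jacobians. Gradients carry the Euclidean norm, and linear maps carry the operator norm. Activations carry a chosen norm $\|\cdot\|_\circ$.

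**Definition 3.1 (Corrected compression).** A *refinement* of an activation $X$ is a sequence $X_0,X_1,\ldots\to X$ with probabilities $p_0,p_1,\ldots$ summing to one, such that
$$e:=\sum_{j\ge1}\frac{\|X_j-X_{j-1}\|_\circ^2}{p_j}<\infty\qquad(0/0:=0).$$
The forward pass draws a level $K$ with $\Pr(K=j)=p_j$ and stores enough to recover $X_0,\dots,X_K$. The backward pass uses
$$\hat\Psi=\Psi(X_0)+\mathbf 1_{K\ge1}\frac{\Psi(X_K)-\Psi(X_{K-1})}{p_K},\tag{1}$$
and likewise $\hat\Phi$. Given the mini-batch and the refinements, the levels are independent across operators and samples.

We use two refinements.

* **Two-level.** $X_0$ is the output of any compressor, which may be biased and may act on the whole mini-batch. Set $X_j=X$ for $j\ge1$, $p_1=\rho$ and $p_0=1-\rho$. In the Frobenius norm, $e=\|\Delta X\|_F^2/\rho$.
* **Bit-plane.** Each entry lies in a known interval of length $R$. Split it into $2^{b_0+j}$ equal cells, and let $X_j$ round each entry to the midpoint of its cell. Set $p_0=3/4$ and $p_j=2^{-j-2}$ for $j\ge1$. Since $\|X_j-X_{j-1}\|_\infty=R2^{-b_0-j-1}$, the maximum norm gives
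$$e=R^24^{-b_0},\qquad \mathbb E[\text{bits per entry}]=b_0+\mathbb EK=b_0+\tfrac12.\tag{2}$$

Suppose a vector is added to $G_X^j$ during exact backpropagation. Let $P_{lj}$ and $Q_j$ be the linear maps giving the resulting changes in $G_Z^l$ (for $l<j$) and in the full parameter gradient.

**Assumption 3.2.** The following hold for all samples and iterates.

(a) On a set containing $X^l$ and its refinement, $\Psi_l$ is $\alpha_l$-Lipschitz and $\Phi_l$ is $\gamma_l$-Lipschitz.

(b) $\|G_Z^l\|\le G$, $\|P_{lj}\|\le\Gamma$ and $\|Q_j\|\le\Lambda$.

Every $C^2$ operator satisfies (a) on bounded sets of inputs and weights. This includes SiLU, gating, softmax, fused attention, and RMSNorm with its usual stabilizing constant. A linear operator has $\alpha_l=0$, and $\gamma_l=1$ in the Frobenius norm. Wei et al. also assume the bound $G$. The constants $\Gamma,\Lambda$ enter only when a nonlinear operator is compressed.

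### 3.2 Nonlinear Operators: Bias and Error Propagation

We revisit the two criteria by which Wei et al. judge an operator. In this subsection we fix one sample and its refinements, and average over the levels. Hats mark quantities computed with (1).

**I. Can the bias be removed?** The plug-in rule is biased because $\mathbb E\Psi(\hat X)\ne\Psi(X)$ in general. The expectation of (1), however, is a telescoping sum.

**Theorem 3.3.** *Under Assumption 3.2(a), $\mathbb E\hat G_Z^l=G_Z^l$ for every $l$, and the computed parameter gradient has expectation $\nabla\ell(\theta;\zeta)$.*

**II. How fast do upstream errors accumulate?** Let $e_l$ be the value of $e$ at operator $l$, and put
$$\Pi_l=\prod_{j>l}\big(1+\Gamma^2\alpha_j^2e_j\big).$$

**Theorem 3.4.** *Under Assumption 3.2, $\mathbb E\|\hat G_Z^l-G_Z^l\|^2\le G^2(\Pi_l-1)$.*

A linear operator contributes the factor $1$, which recovers the absence of upstream error found by Wei et al. Nonlinear operators cause little error whenever $\sum_j\Gamma^2\alpha_j^2e_j$ is small.

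### 3.3 Gradient Variance and Convergence Guarantees

Let $g$ and $\hat g$ be the exact and compressed gradients averaged over a mini-batch of size $B$. Assume $\mathbb Eg=\nabla f$ and $\operatorname{Var}(g):=\mathbb E\|g-\mathbb Eg\|^2\le\sigma^2/B$. Sampling may be with or without replacement. For the bit-plane refinement, define the condition number
$$\kappa=\max\Big\{1,\ \max_l R\Gamma\alpha_l,\ \max_l\frac{RG(\gamma_l+\Lambda\alpha_l)}{\sigma}\Big\}.$$

**Theorem 3.5.** *Under Assumption 3.2, $\mathbb E\hat g=\nabla f$ and*
$$\operatorname{Var}(\hat g)\le\frac{\sigma^2}{B}+\frac{G^2}{B^2}\sum_{i=1}^B\sum_{l=1}^D(\gamma_l+\Lambda\alpha_l)^2\,\mathbb E[e_{l,i}\Pi_{l,i}],\tag{3}$$
*where $i$ indexes samples. For the bit-plane refinement,*
$$\operatorname{Var}(\hat g)\le\frac{\sigma^2}{B}\big(1+\kappa^24^{-b_0}\big)^D.\tag{4}$$

Let $f$ be $L$-smooth with $f(\theta_1)-\inf f\le\Delta$. Ghadimi and Lan (2013, Corollary 2.2) consider $T$ steps of SGD with unbiased gradients of variance at most $V$ and step size $\min\{1/L,\sqrt{2\Delta/(LVT)}\}$. They show that a uniformly chosen iterate satisfies $\mathbb E\|\nabla f(\theta_\tau)\|^2\le2L\Delta/T+\sqrt{8VL\Delta/T}$. Hence
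$$\mathbb E\|\nabla f(\theta_\tau)\|\le\mathcal U_T(V):=\sqrt{2L\Delta/T}+(8VL\Delta/T)^{1/4}.\tag{5}$$
As in Wei et al., let $\mathcal U_T^S=\mathcal U_T(\sigma^2/B)$, and let $\mathcal U_T^C$ be (5) at the compressed variance bound.

**Corollary 3.6.** *The following hold for every $T\ge1$.*

*(a) Use the two-level refinement with any compressor. Suppose that at every iterate $\sum_{l,i}\mathbb E\|\Delta X_i^l\|_F^2\le\mathcal E$, and that $\Gamma^2\sum_l\alpha_l^2\|\Delta X_i^l\|_F^2\le\rho s$ for each sample. Then*
$$\frac{\mathcal U_T^C}{\mathcal U_T^S}\le\Big(1+\frac{\exp(s)\,G^2\max_l(\gamma_l+\Lambda\alpha_l)^2}{\rho B\sigma^2}\,\mathcal E\Big)^{1/4}.$$

*(b) Let $0<\eta\le1$, and use the bit-plane refinement with $b_0=\lceil\frac12\log_2(2\kappa^2D/\eta)\rceil$. The expected number of bits per entry is at most*
$$b_\eta:=\tfrac12\log_2(D/\eta)+\log_2\kappa+2,$$
*and*
$$\operatorname{Var}(\hat g)\le(1+\eta)\frac{\sigma^2}{B},\qquad\frac{\mathcal U_T^C}{\mathcal U_T^S}\le1+\frac\eta4.$$

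For linear operators we can take $s=0$. Part (a) then gives the $1+\mathcal O(\mathcal E^{1/4})$ guarantee of Wei et al. without unbiasedness, at the price of storing an expected fraction $\rho$ of the activations exactly. Part (b) brings the ratio arbitrarily close to $1$ with every operator compressed.

### 3.4 Matching Lower Bounds

We now allow any method of compression and any use of the stored bits.

**Definition 3.7 ($b$-bit algorithm).** At each step the algorithm chooses $\theta$ from its history, possibly at random, and then draws a fresh seed. The network is run on $B$ fresh independent samples.

For $l=1,\dots,D$, operator $l$ appends a binary string to a *tape*. The string may depend on the history, the seed, the tape so far, and all inputs of that operator for all $B$ samples. Given the first three, the possible strings form a prefix-free set. For every history and all inputs, the tape length averaged over the seed is at most $bB\sum_ln_l$.

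After the forward pass the algorithm receives the tape. It also receives, at no cost, the outputs and backward maps of all uncompressed operators, including the loss. It has no other access to the samples. Its computation and its memory of earlier steps are unlimited.

This model includes vector quantization, finite-precision low-rank factors, adaptive bit allocation, dropping samples, and our bit-plane scheme. From now on $D\ge2$, every $n_l$ equals $n$, and
$$\beta=\tfrac12\log_2D.$$

**Theorem 3.8 (Optimal bit budget).** *For all $D,n,B$ there are a network with $\kappa=2\pi$ and a parameter value with $\operatorname{Var}(g)=\sigma^2/B$ at which every $b$-bit estimator with $\mathbb E[\hat g\mid\text{mini-batch}]=g$ satisfies:*

*(a) $\operatorname{Var}(\hat g)\ge\max\{1,\beta/b\}\,\sigma^2/B$.*

*(b) If $0<\eta\le1$, $\eta(1+\ln(D/\eta))\le1$ and $b\le\frac12\log_2(D/\eta)$, then $\operatorname{Var}(\hat g)>(1+\eta)\sigma^2/B$.*

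*Conversely, for bounded $\kappa$, as $D\to\infty$ and $Bb/\beta\to\infty$, every network admits such an estimator with variance at most $(1+o(1))\max\{1,\beta/b\}\,\sigma^2/B$.*

So the worst-case variance inflation is asymptotically $\max\{1,\log_2D/(2b)\}$. For small $\eta$ and bounded $\kappa$, the budget $b_\eta$ is optimal up to an additive constant.

A variance bound leaves open whether a biased method or a different optimizer could train faster. The next theorem rules this out. Let $\mathcal P$ be the class of problems, in any parameter dimension, such that:

* $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$;
* the per-sample gradient variance is at most $\sigma^2$;
* there are $D$ compressed operators of width $n$, with condition number at most $\kappa$.

Let $T^*(\varepsilon,b)$ be the least number of steps in which some $b$-bit algorithm outputs $\theta$ with $\mathbb E\|\nabla f(\theta)\|\le\varepsilon$ on every problem in $\mathcal P$.

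**Theorem 3.9 (Minimax training time).** *There are absolute constants $c_0,C_0>0$ with the following property. Fix $L,\Delta,\sigma,b>0$, integers $D\ge2$ and $n,B\ge1$, and $\kappa\ge2\pi$.*

*(a) For all sufficiently small $\varepsilon$,*
$$T^*(\varepsilon,b)\ge c_0\,\frac{L\Delta\sigma^2}{B\varepsilon^4}\max\Big\{1,\frac\beta b\Big\}.$$

*(b) Let $b_1=\beta+\log_2\kappa+2$. If $Bb\ge b_1$, then for all $\varepsilon>0$,*
$$T^*(\varepsilon,b)\le\Big\lceil C_0\frac{L\Delta}{\varepsilon^2}+C_0\frac{L\Delta\sigma^2}{B\varepsilon^4}\max\Big\{1,\frac{b_1}b\Big\}\Big\rceil.$$

For fixed $\kappa$ and small $\varepsilon$, the two bounds agree up to a constant, simultaneously in $L,\Delta,\sigma,B,\varepsilon,D$ and $b$. The condition $Bb\ge b_1$ says that the budget can hold one sample at $b_1$ bits per entry.

## 4. Random-Precision Backpropagation

The upper bounds are attained by the following procedure, given a budget $b$ and a tolerance $\eta$.

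1. Keep a uniformly random subset of $B'=\min\{B,\lfloor Bb/b_\eta\rfloor\}$ samples.
2. For each kept sample and each operator, draw $K$ from the seed and store the first $b_0+K$ bits of every saved entry.
3. Call the operator's ordinary backward routine at $X_0$. If $K\ge1$, also call it at $X_K$ and $X_{K-1}$, and add $2^{K+2}$ times the difference.
4. Average over the kept samples and take an SGD step.

No Jacobian is formed, and no operator needs its own derivation. Although the level is unbounded, the total memory is concentrated.

**Proposition 4.1.** *Each backward routine is called at most $3/2$ times per kept sample in expectation. Let $N_{\rm tot}=B'\sum_ln_l$ and $n_{\max}=\max_ln_l$. With probability at least $1-\delta$, each of $T$ steps stores at most*
$$(b_0+1)N_{\rm tot}+n_{\max}\log_{3/2}(T/\delta)\quad\text{bits}.$$

## 5. Comparison and Analysis

**Comparison of Guarantees.**

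| Work | Operators in the guarantee | Compressor | Error floor | Optimality result |
|---|---|---|---|---|
| ActNN | treated case by case | unbiased | no | none |
| GACT | general smooth | unbiased | yes | none |
| PRAC | linear | unbiased projection | no | reconstruction variance among projections |
| Wei et al. | linear | unbiased | no | none |
| This paper | Lipschitz Jacobian | any, with correction | no | bits and steps among all $b$-bit algorithms |

**Scope.** The results are theoretical, and we report no experiments. We have not measured $\kappa$ for trained LLMs. It enters the budget logarithmically, so polynomial growth in $D$ still gives $\mathcal O(\log D)$ bits. Exponentially growing Jacobian products would make our budget linear in $D$.

The lower bounds are worst-case statements. The hard networks contain data-dependent rotations, as in an unrolled recurrent layer, and a particular Transformer may need fewer bits. Definition 3.7 uses fresh samples and an append-only tape. It does not cover rereading a sample or carrying a forward-mode derivative between operators.

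## 6. Conclusion

The bias caused by compressing a nonlinear operator comes from the plug-in rule and can be removed with half a bit per entry on average. The variance then accumulates with depth. Keeping it near its uncompressed level takes $(\frac12+o(1))\log_2D$ bits per entry in the worst case, for bounded $\kappa$. Below this budget, the worst-case training time grows in proportion to $(\log D)/b$.

## Impact Statement

This is a mathematical study of training memory. We see no risks beyond those of more efficient training in general.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.3

By Cauchy–Schwarz, $\sum_{j\ge1}\|X_j-X_{j-1}\|_\circ\le\sqrt e$. Since $\Psi$ is Lipschitz, the following series converges absolutely:
$$\mathbb E\hat\Psi=\Psi(X_0)+\sum_{j\ge1}\big(\Psi(X_j)-\Psi(X_{j-1})\big)=\Psi(X).$$
The same holds for $\hat\Phi$. Thus $E_j=\hat\Psi_j-\Psi_j(X^j)$ and $F_j=\hat\Phi_j-\Phi_j(X^j)$ are centered functions of the level $K_j$. They are square integrable because $e_j<\infty$.

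The compressed backward pass is the exact one with $E_j\hat G_Z^j$ added to the input gradient of each operator $j$, and $F_j\hat G_Z^j$ added to its weight gradient. Let $I_j$ embed that operator's weights isometrically in the parameter space. By linearity,
$$\hat G_Z^l-G_Z^l=\sum_{j>l}P_{lj}E_j\hat G_Z^j,\qquad
\widehat{\nabla\ell}-\nabla\ell=\sum_j(Q_jE_j+I_jF_j)\hat G_Z^j.\tag{6}$$
The vector $\hat G_Z^j$ depends only on $K_{j+1},\dots,K_D$, so it is independent of $(E_j,F_j)$. By downward induction it is square integrable. The terms of each sum in (6), taken in decreasing order of $j$, are therefore martingale differences. In particular they have mean zero. ∎

### A.2 Proof of Theorem 3.4

For a fixed vector $x$, the variance of $\hat\Psi_jx$ is at most the second moment of the correction term in (1). Hence $\mathbb E\|E_jx\|^2\le\alpha_j^2e_j\|x\|^2$. Martingale differences are orthogonal, so
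$$\mathbb E\|\hat G_Z^l-G_Z^l\|^2\le\sum_{j>l}\Gamma^2\alpha_j^2e_j\,\mathbb E\|\hat G_Z^j\|^2.$$
The claim is trivial for $l=D$. If it holds for all $j>l$, unbiasedness gives $\mathbb E\|\hat G_Z^j\|^2\le G^2\Pi_j$. Since $\Gamma^2\alpha_j^2e_j\Pi_j=\Pi_{j-1}-\Pi_j$, the sum is at most $G^2(\Pi_l-1)$. ∎

### A.3 Proof of Theorem 3.5

As in A.2,
$$\mathbb E\|(Q_jE_j+I_jF_j)x\|^2\le(\Lambda\alpha_j+\gamma_j)^2e_j\|x\|^2.$$
By (6) and orthogonality, the error of one sample has second moment at most $G^2\sum_l(\gamma_l+\Lambda\alpha_l)^2e_l\Pi_l$. Given the mini-batch and the refinements, the errors of different samples are independent and centered. So $\operatorname{Var}(\hat g)=\operatorname{Var}(g)+\mathbb E\|\hat g-g\|^2$, and (3) follows.

For bit-planes put $x=\kappa^24^{-b_0}$. By (2), the bound for one sample is at most
$$\sigma^2\sum_{l=1}^Dx(1+x)^{D-l}=\sigma^2\big((1+x)^D-1\big).$$
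This gives (4). ∎

### A.4 Proof of Corollary 3.6

For $V'\ge V$, (5) gives $\mathcal U_T(V')/\mathcal U_T(V)\le(V'/V)^{1/4}$. For (a), insert $e_{l,i}=\|\Delta X_i^l\|_F^2/\rho$ and $\Pi_{l,i}\le\exp(s)$ into (3). For (b), we have $b_0+\frac12\le b_\eta$ and $(1+\kappa^24^{-b_0})^D\le\exp(\eta/2)\le1+\eta$. Finally, $(1+\eta)^{1/4}\le1+\eta/4$. ∎

### A.5 Two Lemmas on Sums of Angles

We identify $\mathbb C$ with $\mathbb R^2$. Relative entropy $\mathrm{KL}$ is measured in nats. The first lemma is an integrated form of a Bessel-ratio bound of Amos (1974), and we prove it directly.

**Lemma A.1.** *If the law of an angle $\varphi$ has relative entropy $k\ln2$ with respect to the uniform law, then $|\mathbb Ee^{\mathrm i\varphi}|^2\le1-4^{-k}$.*

*Proof.* Rotate so that $\mathbb Ee^{\mathrm i\varphi}=r\ge0$. The case $r=0$ is trivial, and $r=1$ forces $k=\infty$. Otherwise let
$$\mathcal M(t)=\ln\frac1{2\pi}\int_0^{2\pi}e^{t\cos\varphi}\,d\varphi,\qquad A=\mathcal M'.$$
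Then $A(t)=\mathbb E_t\cos\varphi$ under the tilted law, and $A$ increases from $0$ to $1$ on $[0,\infty)$. Integration by parts gives $A(t)/t=\mathbb E_t\sin^2\varphi\le1-A(t)^2$. Thus $t\ge A/(1-A^2)$.

Choose $t_r$ with $A(t_r)=r$. The variational inequality for relative entropy gives
$$k\ln2\ge t_rr-\mathcal M(t_r)=\int_0^{t_r}tA'(t)\,dt\ge\int_0^r\frac{a\,da}{1-a^2}=-\tfrac12\ln(1-r^2).\qquad∎$$

Put $\psi(x)=(1-4^{-x})^D$. A *majorant* is a nondecreasing affine function $\bar\psi$ with $\bar\psi\ge\psi$ on $[0,\infty)$. Since
$$\psi''(x)=D(\ln4)^24^{-x}(1-4^{-x})^{D-2}(D4^{-x}-1),$$
$\psi$ is convex on $[0,\beta]$ and concave on $[\beta,\infty)$. Also $\psi(0)=0$ and $\psi\le1$. Hence the constant $1$ and the function $x/\beta$ are majorants.

The tangent at a point $b\ge\beta$ is also a majorant if $b\psi'(b)\le\psi(b)$. Indeed, it dominates $\psi$ on $[\beta,\infty)$ and at $0$, and therefore on $[0,\beta]$ by convexity.

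**Lemma A.2.** *Let $\varphi_{l,a}$, for $l\le D$ and $a\le N$, be independent uniform angles, independent of a random variable $Y$. For $l=1,\dots,D$, player $l$ appends to a tape $\mathcal T$ a string determined by $Y$, the tape so far and $(\varphi_{l,a})_a$. Given the first two, the possible strings are prefix-free. Suppose $\mathbb E|\mathcal T|\le bND$, and put $Z_a=\prod_le^{\mathrm i\varphi_{l,a}}$. Then every majorant satisfies*
$$\sum_{a=1}^N\mathbb E\big|\mathbb E[Z_a\mid Y,\mathcal T]\big|^2\le N\bar\psi(b).$$
*In particular, the sum is at most $N\min\{1,b/\beta\}$.*

*Proof.* Fix $Y$ and a tape of positive conditional probability $p$. The set of angles producing this tape is a product $S_1\times\dots\times S_D$, with one factor per player. The posterior is uniform on this set, so the players' angle vectors remain independent of one another.

Let $k_{l,a}\ln2$ be the relative entropy of the posterior of $\varphi_{l,a}$ with respect to the uniform law. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Thus $\sum_{l,a}k_{l,a}\le\log_2(1/p)$. Averaging and using the entropy bound for prefix-free codes,
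$$\mathbb E\sum_{l,a}k_{l,a}\le\mathbb E|\mathcal T|\le bND.$$
Let $\bar k_a=D^{-1}\sum_lk_{l,a}$. Independence, Lemma A.1, the AM–GM inequality and convexity of $4^{-x}$ give
$$\big|\mathbb E[Z_a\mid Y,\mathcal T]\big|^2\le\prod_l(1-4^{-k_{l,a}})\le\psi(\bar k_a)\le\bar\psi(\bar k_a).$$
Sum over $a$ and take expectations, using that $\bar\psi$ is affine and nondecreasing. ∎

### A.6 Proof of Theorem 3.8

Let $\theta\in\mathbb C^n$. A sample consists of uniform angles $\varphi_{l,a}\in[0,2\pi)$ and uniform unit complex numbers $y_a$, for $a\le n$, all independent. Define
$$h_0=\theta,\qquad h_l=e^{\mathrm i\varphi_l}\odot h_{l-1},\qquad\ell=n^{-1/2}\sum_a\operatorname{Re}(y_ah_{D,a}).$$
The $D$ rotations are compressed, and rotation $l$ saves $\varphi_l$. Here $\sigma=G=\Gamma=\Lambda=\alpha_l=1$, $\gamma_l=0$ and $R=2\pi$. So $\kappa=2\pi$.

The mini-batch gradient is
$$g_a=\frac1{B\sqrt n}\sum_{i=1}^B\overline{y_{i,a}Z_{i,a}},\qquad\text{with}\quad\mathbb Eg=0,\quad\mathbb E\|g\|^2=\frac1B.$$
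At $\theta=0$ all $h_l$ vanish, so Lemma A.2 applies with $N=Bn$ and $Y$ the algorithm's history and randomness. The estimator is a function of $\mathcal F=(Y,\mathcal T,y)$. The $y_{i,a}$ are centered and independent of one another and of $(Y,\mathcal T,\varphi)$. Cross terms therefore vanish, and
$$\mathbb E\big\|\mathbb E[g\mid\mathcal F]\big\|^2\le\frac{Bn\,\bar\psi(b)}{B^2n}=\frac{\bar\psi(b)}B.$$
We may assume $\operatorname{Var}(\hat g)<\infty$. Unbiasedness and Cauchy–Schwarz give
$$\frac1B=\mathbb E\langle\hat g,g\rangle=\mathbb E\big\langle\hat g,\mathbb E[g\mid\mathcal F]\big\rangle\le\sqrt{\operatorname{Var}(\hat g)\,\bar\psi(b)/B}.$$
Thus $\operatorname{Var}(\hat g)\ge1/(B\bar\psi(b))$, which proves (a).

For (b) it suffices to treat $b=\frac12\log_2(D/\eta)\ge\beta$. There
$$\frac{b\psi'(b)}{\psi(b)}=\frac{\eta\ln(D/\eta)}{1-\eta/D}\le1,$$
so the tangent at $b$ is a majorant. It gives $B\operatorname{Var}(\hat g)\ge(1-\eta/D)^{-D}>1+\eta$.

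For the converse, run the procedure of Section 4 with $\eta=1/\log_2D$. It is unbiased given the mini-batch and respects the budget. By Corollary 3.6(b), its variance is at most $(1+\eta)\sigma^2/B'$. Since $b_\eta=(1+o(1))\beta$, we have $B/B'\le(1+o(1))\max\{1,\beta/b\}$. ∎

### A.7 Proof of Theorem 3.9

For (b), run the procedure of Section 4 with $\eta=1$. Then $B'\ge\frac B2\min\{1,b/b_1\}$, and the variance is at most $2\sigma^2/B'$. Apply (5).

For (a), we build an objective with $M$ hidden directions that must be learned in order. Information about the next direction can be read only through a sum of $D$ angles. The construction has parameters $M$, $d$ (a multiple of $n$) and $c\in(0,1]$, which are fixed in Step 3.

**Step 1: The objective.** Let $\theta=(w_1,\dots,w_M)$ with $w_j\in\mathbb R^d$. Draw $u_1,\dots,u_M$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Put
$$\tilde w_j=\frac{w_j}{\sqrt{1+\|w_j\|^2}},\qquad z_j=\langle u_j,\tilde w_j\rangle,\qquad z_0=1.$$
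For fixed $\theta$ and $j\ge1$, Hoeffding's inequality gives
$$\Pr(z_j\ge1/16)\le e^{-d/512}.\tag{7}$$
Fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,3/16]$ and $1$ on $[1/4,\infty)$. Define
$$F(\theta)=\sum_{j=1}^M\Big[\tfrac12\|w_j\|^2-\omega(z_{j-1})(1+z_j)\Big].$$
Then $F(0)-\inf F\le2M$. Each summand involves at most two consecutive blocks, and its Hessian is bounded by an absolute constant. So $F$ is $L_0$-smooth for an absolute constant $L_0$. We claim that
$$z_M<1/4\quad\Longrightarrow\quad\|\nabla F(\theta)\|\ge1/8.\tag{8}$$

Take the first $j\ge1$ with $z_j<1/4$. Write $r=\|w_j\|$ and $q=(1+r^2)^{-1/2}$. Since $\omega(z_{j-1})=1$,
$$\nabla_{w_j}F=w_j-\lambda q(u_j-z_j\tilde w_j),\qquad\lambda=1+\omega'(z_j)(1+z_{j+1})\ge1,$$
where $\lambda=1$ if $j=M$. Using $1-z_j^2\ge q^2$, we get
$$\langle\nabla_{w_j}F,u_j\rangle\le\frac1{4q}-\lambda q^3,\qquad\langle\nabla_{w_j}F,w_j\rangle\ge r^2-\lambda q^3r.$$
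Suppose $\|\nabla_{w_j}F\|<1/8$. The first inequality gives $\lambda q^3<\frac1{4q}+\frac18$. The second then gives $r<\frac14+\frac1{4q}\le\frac14+\frac{1+r}4$. So $r<2/3$ and $q>4/5$. But then $\lambda q^3>\frac12>\frac5{16}+\frac18>\frac1{4q}+\frac18$, a contradiction. This proves (8).

**Step 2: The network.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/256,\infty)$. Define the gates
$$A_j(\theta)=\omega(z_{j-1})\,\chi\Big(\sum_{i\ge j}(z_i-\tfrac1{16})_+^2\Big).$$
The gate $A_j$ is $C^1$ and is supported in the closed set
$$\{z_{j-1}\ge3/16,\ \ z_i\le1/8\text{ for all }i\ge j\}.$$
These sets are pairwise disjoint. The gradients $\nabla z_i$ lie in different blocks and have norm at most $1$, so $\|\nabla A_j\|\le\sup|\omega'|+\sup|\chi'|/8$.

Split $\{1,\dots,d\}$ into $n$ equal groups. A sample contains the following variables, drawn independently for each channel $a\le n$ and independently of one another except as stated:

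* an index $k_a$, uniform in group $a$, and a uniform unit complex number $s_a$;
* for each $j$, a unit complex number $r_{j,a}$ whose density given $k_a$ is $1+c\sqrt d\,u_{j,k_a}\operatorname{Re}r$ with respect to the uniform law;
* for each $l$, a uniform angle $\varphi_{l,a}$ and a Gaussian mask $\xi_{l,a}\sim\mathcal N(0,\varsigma_l^2I_2)$.

Set
$$Z_a=\prod_le^{\mathrm i\varphi_{l,a}},\qquad x_{j,a}=\bar s_ar_{j,a},\qquad y_a=s_a\bar Z_a.$$
An uncompressed *base operator* reads $(\theta,k,x)$ and outputs
$$v=F+\sum_jA_jz_j,\qquad h_{0,a}=-\frac{2\sqrt d}c\sum_jA_j\,x_{j,a}\,\tilde w_{j,k_a}.$$
Compressed operator $l$ reads $(h_{l-1},\varphi_l,\xi_l)$ and outputs
$$h_l=e^{\mathrm i\varphi_l}\odot h_{l-1}+\xi_l.$$
Its backward map depends only on the saved activation $\varphi_l\in[0,2\pi)^n$. The uncompressed loss is
$$\ell=v+\frac1n\sum_a\operatorname{Re}(y_ah_{D,a}).$$
As usual, data are not differentiated.

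We have $y_aZ_ax_{j,a}=r_{j,a}$ and $\mathbb E[\operatorname{Re}r_{j,a}\mid k_a]=c\sqrt d\,u_{j,k_a}/2$. The masks contribute a centered term that does not depend on $\theta$. Hence $\mathbb E\ell=v-\sum_jA_jz_j=F$, and likewise $\mathbb E\nabla\ell=\nabla F$.

Near any point at most one gate is nonzero, and the indices $k_a$ are distinct. Thus $\|\partial h_0/\partial\theta\|\le C_1\sqrt d/c$ for an absolute constant $C_1$. Assumption 3.2 holds with
$$G=n^{-1/2},\quad\Gamma=\alpha_l=1,\quad\gamma_l=0,\quad\Lambda=C_1\sqrt d/c,\quad R=2\pi.$$
Since $v$ does not depend on the sample, the gradient variance is at most $G^2\Lambda^2$.

**Step 3: Parameters.** Put $N=Bn$, $\mu=\min\{1,b/\beta\}$, and
$$M=\Big\lfloor\frac{L\Delta}{2^{11}L_0\varepsilon^2}\Big\rfloor,\qquad\nu=\Big\lfloor\frac{\sigma^2}{2^{24}C_1^2B\mu\varepsilon^2}\Big\rfloor,\qquad T=\Big\lfloor\frac{M\nu}4\Big\rfloor.$$
Let $d$ be the least multiple of $n$ with $d\ge2^{13}$ and $e^{d/1024}\ge12M(M\nu+1)$. Let $c=32C_1\varepsilon\sqrt{d/n}/\sigma$.

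As $\varepsilon\to0$ we have $c^2=\mathcal O(\varepsilon^2\log(1/\varepsilon))$. Take $\varepsilon$ so small that $M,\nu\ge2$ and $Nc^2\le\mu$. By the choice of $\nu$,
$$2Nc^2\mu\nu\le d/2^{13}.\tag{9}$$
With $\lambda_0=32\varepsilon L_0/L$, replace the base outputs by $32\varepsilon\lambda_0\,(v,h_0)(\theta/\lambda_0)$. The objective becomes $f(\theta)=32\varepsilon\lambda_0F(\theta/\lambda_0)$. It is $L$-smooth with gap at most $\Delta$, and now $G\Lambda=\sigma$. So the problem belongs to $\mathcal P$, with condition number $2\pi$.

We continue in unscaled coordinates. Fix an algorithm with $T$ steps, and treat its output as query $T+1$. It suffices to show that the output has $z_M<1/4$ with probability at least $1/2$. By (8) we then have $\mathbb E\|\nabla f\|\ge2\varepsilon$ on average over $u$, and hence for some fixed $u$. This gives $T^*\ge T+1>M\nu/4$, which is (a).

**Step 4: The hidden states can be made public.** In the *ideal* process, draw each $h_l$, $l\ge1$, from $\mathcal N(0,\varsigma_l^2I_{2n})$ independently of everything else. Then set $\xi_l=h_l-e^{\mathrm i\varphi_l}\odot h_{l-1}$.

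Shifting this Gaussian by a vector $h$ changes it by at most $\|h\|/\varsigma_l$ in total variation. Couple the real and ideal processes one draw at a time. Over $T$ steps they differ with probability at most
$$TB\Big(\frac{\sup\|h_0\|}{\varsigma_1}+\sum_{l=2}^D\frac{\sqrt{2n}\,\varsigma_{l-1}}{\varsigma_l}\Big).$$
The supremum over $\theta$, $u$ and samples is finite. Choose the $\varsigma_l$ to grow fast enough that this bound is at most $1/12$. The choice does not affect membership in $\mathcal P$. From now on we use the ideal process.

**Step 5: The information in one step.** For $1\le m\le M+1$, define the *$m$-truncated* base operator by replacing $z_m,\dots,z_M$ with $0$ in $F$, the gates and $v$. The sample distribution is unchanged.

If $z_i(\theta)<1/16$ for all $i\ge m$, the true and truncated operators agree near $\theta$. This is trivial for $m=M+1$. For $m\le M$, the factors $\omega(z_{j-1})$ with $j>m$ vanish, the gates are unchanged, and $A_m=\omega(z_{m-1})$. The last identity makes the two occurrences of $z_m$ in $v$ cancel.

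The truncated gates also have disjoint closed supports. A query lies in at most one support, with an index $J\le m$ determined by $\theta$ and $u_{<m}$. Now let $a$ range over all $N$ sample–channel pairs, and put
$$Y=(\text{seed},k,x_J,h_1,\dots,h_D),$$
omitting $x_J$ if there is no such index. Given the history, $\theta$ and $u_{<m}$, everything the algorithm receives is a function of the *answer* $(Y,\mathcal T,y)$. Unless $J=m$, the law of the answer depends on $u$ only through $u_{<m}$.

Suppose $J=m$. For fixed angles, $(s,r)\mapsto(\bar sr,s\bar Z)$ preserves the uniform law on the torus, and $r=xyZ$. So $(k,x_m,\varphi,y)$ has density
$$\mathcal L=\prod_{a=1}^N\big(1+c\sqrt d\,u_{m,k_a}\operatorname{Re}(x_{m,a}y_aZ_a)\big)$$
with respect to the law $\mathbb P_0$ under which all these variables are independent and uniform. Under $\mathbb P_0$ we keep the same formulas for the operators and the tape. The answer then does not depend on $u_m$.

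Under $\mathbb P_0$, the angles are independent of $Y$, and the inputs of operator $l$ are functions of $Y$ and $\varphi_l$. Let $\hat Z_a=\mathbb E_0[Z_a\mid Y,\mathcal T]$. Lemma A.2 gives $\sum_a\mathbb E_0|\hat Z_a|^2\le N\mu$.

Write $\mathcal L=1+\mathcal L_1+\mathcal L_2$, where $\mathcal L_1$ is the part linear in $c$. Put $t=Nc^2/2\le\mu/2$. Under $\mathbb P_0$ the $y_a$ are independent and uniform, and independent of $(Y,\mathcal T,\varphi)$. Therefore
$$\mathbb E_0\big(\mathbb E_0[\mathcal L_1\mid Y,\mathcal T,y]\big)^2=\frac{c^2}2\sum_a\mathbb E_0|\hat Z_a|^2\le t\mu,$$
$$\mathbb E_0\mathcal L_2^2=(1+c^2/2)^N-1-t\le e^t-1-t\le t^2.$$
The likelihood ratio of the answer is $\mathbb E_0[\mathcal L\mid Y,\mathcal T,y]$. Since $\mathrm{KL}\le\chi^2$, for every history and every $u_m$,
$$\mathrm{KL}(\text{answer}\,\|\,\text{answer under }\mathbb P_0)\le2t\mu+2t^2\le2Nc^2\mu.\tag{10}$$

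**Step 6: Each direction takes many steps.** Define an *auxiliary* process with a counter that starts at $1$. When a query arrives and the counter equals $m\le M$, increase it by one if $z_m\ge1/16$. Then answer with the base operator truncated at the current counter value. This process does not use $u_i$ before the counter reaches $i$.

Call stage $m$ *short* if the counter leaves $m$ after at most $\nu$ answers have been given at that value. Condition on $u_{<m}$ and on the past at the moment the counter reaches $m$. Then $u_m$ is still uniform. Consider the experiment that gives the next $\nu$ answers with the counter held at $m$, extending the algorithm with empty tapes if necessary. It agrees with the auxiliary process until the stage ends. So a short stage implies the event $\mathcal S$ that one of at most $\nu+1$ queries in this experiment has $z_m\ge1/16$.

Compare it with the reference experiment that uses $\mathbb P_0$ whenever $J=m$. There the queries are independent of $u_m$, so (7) gives
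$$\Pr\nolimits_{\rm ref}(\mathcal S)\le(\nu+1)e^{-d/512}\le e^{-d/1024}.$$
By the chain rule, (10) and (9), the joint law of $u_m$ and the history has relative entropy at most $d/2^{13}$ with respect to the reference. Data processing for the indicator of $\mathcal S$ gives
$$\Pr(\mathcal S)\,\frac d{1024}\le\frac d{2^{13}}+\ln2\le\frac d{2^{12}}.$$
Each stage is therefore short with probability at most $1/4$.

If the counter reaches $M+1$ within $T\le M\nu/4$ answers, at least $3M/4$ stages are short. By Markov's inequality this has probability at most $1/3$.

**Step 7: Conclusion.** Call a query *bad* if $z_i\ge1/16$ for some $i$ larger than the counter value at its arrival. Such a $u_i$ has not yet been used. By (7), some query is bad with probability at most $(T+1)Me^{-d/512}\le1/12$.

If no query is bad, then after each counter update we have $z_i<1/16$ for every $i$ at least as large as the counter. By Step 5, the auxiliary and ideal processes then coincide. If in addition the final counter is at most $M$, the output has $z_M<1/16$.

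In the real process, the output therefore has $z_M<1/16$ with probability at least $1-\frac13-\frac1{12}-\frac1{12}=\frac12$. By Step 3 this proves (a). ∎

### A.8 Proof of Proposition 4.1

The expected number of calls is at most $1+2\Pr(K\ge1)=3/2$. Also
$$\mathbb E(3/2)^K=\tfrac34+\tfrac14\sum_{j\ge1}(3/4)^j=\tfrac32.$$
By Jensen's inequality, $\mathbb E(3/2)^{wK}\le(3/2)^w$ for $0\le w\le1$.

One step stores $b_0N_{\rm tot}+S$ bits, where $S=\sum_{l,i}n_lK_{l,i}$. Independence gives $\mathbb E(3/2)^{S/n_{\max}}\le(3/2)^{N_{\rm tot}/n_{\max}}$. By Markov's inequality,
$$\Pr(S>N_{\rm tot}+n_{\max}x)\le(2/3)^x.$$
Take $x=\log_{3/2}(T/\delta)$ and a union bound over the $T$ steps. ∎
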